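# ON CAPACITIES, LOWER CLASSES AND RATES OF ESCAPE IN INFINITE DIMENSIONS, WITH APPLICATION TO KOLMOGOROV–SMIRNOV STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Almost sure differentiation of a statistical function involves division by a norm $\|F_n-F\|$, and so raises the question of how small this norm can be infinitely often. The Gaussian form of the question concerns the rate of escape of Brownian motion in a separable Banach space.

An exact integral test is obtained for every such Brownian motion whose small ball exponent satisfies a doubling condition. The condition cannot be omitted. The test rests on a dimension-free estimate of the capacity of a convex set by the measures of its parallel sets, whose Euclidean version holds for all convex bodies in dimension at least three. Without the doubling condition, every infinite-dimensional Brownian motion is shown to have an exact rate of escape.

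The test is evaluated for the Kolmogorov–Smirnov statistic of every distribution on the line having at least four support points. An exact lower normalization, as requested by Boos and Serfling (1977), is obtained for every distribution on $R^k$ with infinite support. One is also shown to exist for the supremum norm over any countable, infinite-dimensional class of square integrable functions for which $E\|F_n-F\|=O(n^{-1/2})$. Work of Erickson (1980), Cox (1982) and Lifshits and Shi (2003) is extended.

## 1. Introduction.

Consider independent observations $X_1,X_2,\ldots$ on a distribution $F$, with sample distribution function $F_n$, and put $D_n=\sup_x|F_n(x)-F(x)|$. In the theory of Boos and Serfling (1977), a functional $T$ has a *strong stochastic differential* when the error of linear approximation to $T(F_n)-T(F)$ is $o(\|F_n-F\|)$ with probability 1 (w.p.1). To verify this, one must know how small the norm can become. They were thus led to ask, in their (1.5), for constants $a_n$ such that

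$$\limsup_{n\to\infty}a_n/D_n=1\quad\text{w.p.1.}\tag{1.1}$$

Their theory allows any $F$ and a choice of norms. For $D_n$ and *continuous* $F$, Mogulskii (1979) solved (1.1), and Lifshits and Shi (2003) found the integral test which decides whether $\sqrt nD_n\le h(n)$ infinitely often (i.o.). Our object is a test which is not tied to one limit process or one norm.

The first part of the paper treats the Gaussian problem. Let $G\ne0$ be a centered Gaussian element of a separable Banach space. Let $W$ be the Brownian motion with $W_1$ distributed as $G$, and let $\mathcal K$ be the unit ball of the Cameron–Martin space of $G$. Put

$$\varphi(\varepsilon)=P\{\|G\|\le\varepsilon\},\qquad \psi(\varepsilon)=-\log\varphi(\varepsilon),$$

$$V(\varepsilon,u)=P\{\operatorname{dist}(G,u\mathcal K)\le\varepsilon\},\qquad \Gamma(\varepsilon)=\Big[\int_0^1\frac{u\,du}{V(\varepsilon,u)}\Big]^{-1}.$$

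Our main result, Theorem 3.1, assumes that $\psi(\varepsilon/2)=O(\psi(\varepsilon))$ as $\varepsilon\to0$. It states that, for every positive nonincreasing $h$,

$$P\{\|W_t\|\le\sqrt t\,h(t)\text{ for arbitrarily large }t\}=0\text{ or }1\quad\text{according as}\quad\int_1^\infty\Gamma(h(t))\frac{dt}{t}<\infty\text{ or }=\infty.\tag{1.2}$$

In finite dimension $d\ge3$, $\Gamma(\varepsilon)$ has order $\varepsilon^{d-2}$, and (1.2) is the test of Dvoretzky and Erdős (1951). The infinite-dimensional test of Erickson (1980) allows a constant factor in $h$ between its two halves. Removing that factor requires the order of magnitude of the capacity of a small ball. Section 2 supplies it, with constants independent of dimension.

Section 3 proves (1.2) and shows that its hypothesis cannot be dropped. It also gives, for *every* infinite-dimensional $G$, a slowly varying $h$ with $\liminf\|W_t\|/(\sqrt t\,h(t))=1$. Erickson had asked whether such a "natural rate of escape" always exists.

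The second part, Section 4, returns to the sample. Theorem 4.1 solves (1.1) for every $F$ on $R^k$ with infinite support. For $F$ on the line with at least four support points, Theorem 4.2 expresses the exact test through the limit law of $\sqrt nD_n$ and the range of $F$. Theorem 4.3 gives exact rates for other norms without Gaussian approximation. Comparisons with earlier work close the section.

## 2. A capacity inequality for convex sets.

**2.0. Preliminary remarks.** The letters $c,C$ denote positive constants which may change from line to line. In this section they are absolute unless otherwise stated. We write $x\asymp y$ for $cy\le x\le Cy$. We use the log-concavity of Gaussian measures (Prékopa (1971)) and the inequality of Anderson (1955): the centered Gaussian measure of a symmetric convex set does not increase if the set is translated or the covariance is increased.

Let $g$ be standard normal in $R^d$. Let $U$ be the stationary Ornstein–Uhlenbeck process with this marginal law and correlation $e^{-|t-t'|}$. For a closed convex set $K$ with $\varphi=P\{g\in K\}\in(0,1)$, put $\psi=-\log\varphi$ and

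$$V(u)=P\{\operatorname{dist}(g,K)\le u\},\qquad I=\int_0^1\frac{u\,du}{V(u)},$$

$$p=P\{U_t\in K\text{ for some }t\in[0,1]\},\qquad H(t)=P\{U_0\in K,\ U_t\in K\}.$$

Within absolute factors, $p$ is the Gaussian capacity of $K$. The following bounds are classical.

LEMMA 2.1. *We have* $\varphi^2/(2\int_0^1H\,dt)\le p\le C/I$.

PROOF. The first bound is the Cauchy–Schwarz inequality for the time spent in $K$.

For the second, put $\chi(u)=\int_{\min(u,1)}^1v\,dv/V(v)$ and $f=\chi(\operatorname{dist}(\cdot,K))$. Then $f$ is Lipschitz and equals $I$ on $K$. Also, $V$ is continuous and $\chi\le1/(2V)$. Integration by parts gives

$$E|\nabla f(g)|^2\le\int_0^1u^2V^{-2}dV\le2I,\qquad Ef(g)^2=\int_0^12u\chi(u)\,du\le I.$$

By the decomposition of Lyons and Zheng (1988),

$$f(U_t)-f(U_0)=\tfrac12M_t-\tfrac12(\tilde M_1-\tilde M_{1-t}),$$

where $M,\tilde M$ are martingales starting at 0, each with variance $2E|\nabla f(g)|^2$ at time 1. Doob's inequality yields $pI^2\le E\sup_{t\le1}f(U_t)^2\le CI$. □

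**2.1. Supporting weights.** Now let

$$K=\{x:|\langle x,a_i\rangle|\le\varepsilon\text{ for all }i\},\qquad G_i=\langle g,a_i\rangle,$$

where $i$ ranges over a finite set. The logarithm of the probability on the left of (2.1) below is concave and nondecreasing in $(\alpha,\beta)$. It is finite near the origin and is unchanged when $\alpha$ and $\beta$ are interchanged. A symmetric supergradient at the origin therefore provides weights $\omega_i\ge0$ such that, for *all real* $\alpha_i,\beta_i$,

$$P\{-\varepsilon-\beta_i\le G_i\le\varepsilon+\alpha_i\text{ for all }i\}\le\varphi\exp\Big\{\tfrac12\sum_i\omega_i(\alpha_i+\beta_i)\Big\}.\tag{2.1}$$

Put $s=\varepsilon\sum\omega_i$ and $t_0=\min(1,1/s)$. For a set $J$ of indices, let

$$r(J)=\sum_i\omega_i\operatorname{sd}(G_i\mid G_j,\ j\in J),$$

where sd denotes conditional standard deviation. With each pair $(j,k)$ associate $r_1=r(\emptyset)$, $r_2=r(\{j\})$ and $r_3=r(\{j,k\})$. Thus $r_1\ge r_2\ge r_3$. Define

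$$R=\max_{j,k}\int_0^1\frac{u\,du}{(1+ur_1)(1+ur_2)(1+ur_3)}.\tag{2.2}$$

THEOREM 2.1. *Suppose that either*

(i) $s\le A$, *or*

(ii) $s\le A\psi$ *and* $\varphi^{1/2}(1+r_1)^2\le A$.

*Then* $p\asymp1/I\asymp\varphi/R$, *with constants depending only on* $A$.

Three lemmas are needed. The first two show that $R$ controls both sides of Lemma 2.1.

LEMMA 2.2. *We have* $R\le C\varphi I$.

PROOF. Fix $j,k$. Obtain $e_1,e_2$ from $a_j,a_k$ by Gram–Schmidt orthonormalization, using the zero vector at a degenerate step. A vector of length at most $u$ has the form $y_1e_1+y_2e_2+y'$, with $|y_1|,|y_2|,|y'|\le u$ and $y'\perp a_j,a_k$.

For $l=1,2$, cover $[-u,u]$ by at most $1+ur_l$ intervals of half-length $d_l=\min(u,1/r_l)$. The $u$-neighborhood of $K$ is then covered by at most $(1+ur_1)(1+ur_2)$ translates of the set $\{x:|\langle x,a_i\rangle|\le\varepsilon+\alpha_i\text{ for all }i\}$, where

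$$\alpha_i=d_1\operatorname{sd}(G_i)+d_2\operatorname{sd}(G_i\mid G_j)+u\operatorname{sd}(G_i\mid G_j,G_k).$$

By Anderson's inequality and (2.1),

$$V(u)\le\varphi\,(1+ur_1)(1+ur_2)\,e^{2+ur_3}.\tag{2.3}$$

Hence, with $u_0=\min(1,1/r_3)$,

$$\int_0^{u_0}\frac{u\,du}{(1+ur_1)(1+ur_2)}\le e^3\varphi I.$$

If $u_0=1$, we are done. Otherwise the part of the integral in (2.2) beyond $u_0$ is at most $1/(r_1r_2)$. The last displayed integral is at least $(\log2)/(9r_1r_2)$, as integration over $[u_0/2,u_0]$ shows. The lemma follows. □

LEMMA 2.3. *We have* $\int_0^{t_0}H\,dt\le C\varphi R$.

PROOF. Represent $(U_0,U_t)$ as $(g-wg',\,g+wg')/\sqrt{1+w^2}$, where $g'$ is an independent copy of $g$ and $w^2=\tanh(t/2)$. For $t\le1$ we have $t/4\le w^2\le t/2$. Both points belong to $K$ exactly when

$$|G_i|\le\varepsilon\sqrt{1+w^2}-w|\langle g',a_i\rangle|\quad\text{for all }i.$$

Applying (2.1) conditionally on $g'$, we obtain

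$$H(t)\le\varphi\,e^{sw^2/2}\,Ee^{-wN},\qquad N=\sum_i\omega_i|G_i|.\tag{2.4}$$

Choose random indices $J_1,J_2,J_3$ successively, independently of $g$. Given the earlier indices, take $J_l=i$ with probability

$$\omega_i\operatorname{sd}(G_i\mid G_{J_1},\ldots,G_{J_{l-1}})/r_l,$$

where the $r_l$ correspond to the pair $(J_1,J_2)$. Let $Y_l$ be $G_{J_l}$ divided by this conditional standard deviation. If $r_l=0$, choose $J_l$ arbitrarily and put $Y_l=0$.

Write $E_J$ for averaging over the indices. For fixed $g$, the construction gives $E_J(r_l|Y_l|)\le N$. By Jensen's inequality,

$$e^{-wN}\le E_J\exp\Big\{-\frac w3\sum_{l=1}^3r_l|Y_l|\Big\}.$$

Now fix the indices. If $r_l>0$, then $Y_l$ is normal with variance 1 conditionally on $G_{J_1},\ldots,G_{J_{l-1}}$. The conditional expectation of $e^{-x|Y_l|}$ is therefore at most $\min(1,1/x)\le2/(1+x)$. Integrating in the order $l=3,2,1$ gives

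$$Ee^{-wN}\le216\,E_J\prod_{l=1}^3(1+wr_l)^{-1}.\tag{2.5}$$

Insert this in (2.4), note that $sw^2\le1$ for $t\le t_0$, and substitute $t=u^2$. □

LEMMA 2.4. *The integral* $\int_0^1H\,dt$ *is at most each of*

$$(1+s)\int_0^{t_0}H\,dt\qquad\text{and}\qquad(1+4s/\psi)\int_0^{t_0}H\,dt+\varphi^{3/2}.$$

PROOF. We may assume $t_0=1/s$. Let $f(x)=P\{U_{t/2}\in K\mid U_0=x\}$. Under the law of $g$, we have $Ef=\varphi$, $Ef^2=H(t)$ and $H'(t)=-E|\nabla f|^2$. Thus $H$ is nonincreasing and $H(t_0)\le s\int_0^{t_0}H\,dt$. This gives the first bound.

The logarithmic Sobolev inequality of Gross (1975), followed by Jensen's inequality, gives

$$2E|\nabla f|^2\ge E\big[f^2\log(f^2/H)\big]\ge H\log(H/\varphi^2).$$

Hence $(\log H)'\le-\psi/4$ as long as $H\ge\varphi^{3/2}$. For $t\ge t_0$, therefore,

$$H(t)\le H(t_0)e^{-\psi(t-t_0)/4}+\varphi^{3/2}.$$

Integration gives the second bound. □

PROOF OF THEOREM 2.1. Restricting (2.2) to $u\le1/(1+r_1)$ shows that $R\ge(1+r_1)^{-2}/16$. In either case, Lemmas 2.3 and 2.4 now give $\int_0^1H\,dt\le C_A\varphi R$. By Lemmas 2.1 and 2.2,

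$$c_A\varphi/R\le p\le C/I\le C'\varphi/R.\qquad\square$$

**2.2. Newtonian capacity.** For Lebesgue measure $|\cdot|$, no side condition is needed. Let $\operatorname{cap}K$ be the infimum of $\int|\nabla f|^2$ over compactly supported Lipschitz functions with $f\ge1$ on $K$.

THEOREM 2.2. *There is an absolute constant* $c>0$ *with the following property. For every* $d\ge3$ *and every convex body* $K\subset R^d$,

$$c\le\operatorname{cap}K\cdot\int_0^\infty\frac{u\,du}{|\{x:\operatorname{dist}(x,K)\le u\}|}\le2.$$

PROOF. Define $V$ by volume, and extend the integrals $I$ and $R$ to $\infty$. The test function of Lemma 2.1, with the upper limit 1 replaced by a number tending to $\infty$, gives the upper bound.

For the lower bound, monotonicity and scaling allow us to assume that $K$ is a polytope $\{x:\langle x,a_i\rangle\le1\text{ for all }i\}$. The Brunn–Minkowski inequality provides weights $\omega_i\ge0$ such that

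$$|\{x:\langle x,a_i\rangle\le1+\alpha_i\text{ for all }i\}|\le|K|\exp\Big\{\sum\omega_i\alpha_i\Big\}.$$

With translation invariance in place of Anderson's inequality, we obtain (2.3) with $|K|$ for $\varphi$. Since $d\ge3$, this forces $r_3>0$. The rest of Lemma 2.2, with $u_0=1/r_3$, gives $R\le C|K|I$.

The set $K\cap(K+z)$ is a translate of the displayed polytope with $\alpha_i=-|\langle z,a_i\rangle|/2$. Hence, by (2.5),

$$\mathcal E=\langle1_K,(-\Delta)^{-1}1_K\rangle=\int_0^\infty E|K\cap(K+\sqrt{2t}\,g)|\,dt\le C|K|R\le C|K|^2I.$$

Finally, every admissible $f$ satisfies $|K|^2\le(\int_Kf)^2\le\mathcal E\int|\nabla f|^2$. □

## 3. Lower classes of Brownian motion.

**3.0. Preliminary remarks.** We return to the notation of Section 1. Constants may now depend on $G$. The *dimension* of $G$ is that of its support. Recall that $\varphi(\varepsilon)>0$ and that $\mathcal K$ is compact. By projection,

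$$\varphi(\varepsilon)\le C_d\,\varepsilon^d\quad\text{for each integer }d\le\dim G.\tag{3.1}$$

If $\dim G=d<\infty$, scaling the density gives $\varphi(\varepsilon)\le2^d\varphi(\varepsilon/2)$.

CONDITION D. There is a constant $A\ge1$ such that $\psi(\varepsilon/2)\le A\psi(\varepsilon)$ for all sufficiently small $\varepsilon$. □

This holds in finite dimension, and whenever $\psi$ has the order of a regularly varying function.

Put $U_t=e^{-t}W_{e^{2t}}$ and

$$p(\varepsilon)=P\{\|U_t\|\le\varepsilon\text{ for some }t\in[0,1]\}.$$

Write the norm as $\sup_i|f_i(\cdot)|$, for a sequence of continuous linear functionals. Section 2 applies to $G_i=f_i(G)$ with $i$ in a finite set $Q$; we mark the resulting quantities by a subscript $Q$. As $Q$ increases to the whole sequence, $\varphi_Q$, $V_Q$ and $p_Q$ decrease to $\varphi$, $V$ and $p$. Here we use the compactness of $\mathcal K$ and of $[0,1]$. Consequently $1/I_Q\to\Gamma$. Also, (2.1) with $\alpha_i=\beta_i=-\varepsilon/2$ gives

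$$s_Q(\varepsilon)\le2[\psi_Q(\varepsilon/2)-\psi_Q(\varepsilon)].\tag{3.2}$$

**3.1. The integral test.**

LEMMA 3.1. *The following hold for all sufficiently small* $\varepsilon$.

(i) *For* $0<\eta\le1$, $\ p(\varepsilon)\le C\Gamma(\varepsilon)\le C_\eta\varepsilon^{-2}\varphi((1+\eta)\varepsilon)$.

(ii) *If* $\dim G\ge3$, *then* $p(\varepsilon)\ge c\varepsilon^{-2}\varphi(\varepsilon)$.

(iii) *Under Condition D,* $p(\varepsilon)\asymp\Gamma(\varepsilon)\asymp\varphi_Q/R_Q$ *for all sufficiently large* $Q$, *depending on* $\varepsilon$.

PROOF. Let $\sigma=\sup_i\operatorname{sd}(G_i)=\sup_{x\in\mathcal K}\|x\|$.

(i) Use Lemma 2.1 and the bound $V(\varepsilon,u)\le\varphi((1+\eta)\varepsilon)$, valid for $u\le\eta\varepsilon/\sigma$.

(ii) Conditioning on $U_0$ and using Anderson's inequality and (3.1), we have

$$H(t)\le\varphi(\varepsilon)\,\varphi\big(\varepsilon/\sqrt{1-e^{-2t}}\big)\le\varphi(\varepsilon)\min(1,C\varepsilon^3t^{-3/2}),\qquad t\le1.$$

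Apply the first bound of Lemma 2.1.

(iii) In finite dimension, (3.2) gives case (i) of Theorem 2.1. In infinite dimension, it gives $s_Q\le4A\psi_Q$ for large $Q$, and hence $r_1\le4A\sigma\psi_Q/\varepsilon$. By (3.1), $\varphi^{1/2}(1+4A\sigma\psi/\varepsilon)^2\to0$ as $\varepsilon\to0$. Thus case (ii) applies. □

LEMMA 3.2. *Let* $\varepsilon_k>0$ *and* $E_k=\{\|U_t\|\le\varepsilon_k\text{ for some }t\in[k,k+1]\}$. *Then* $P\{E_k\text{ i.o.}\}$ *is* 0 *or* 1 *according as* $\sum p(\varepsilon_k)$ *converges or diverges.*

PROOF. Convergence is covered by the Borel–Cantelli lemma. The process $U$ is Markov, and its semigroup has norm $e^{-t}$ on centered square integrable functions. Thus, for $l>k$,

$$\operatorname{Cov}(1_{E_k},1_{E_l})\le e^{-(l-k-1)}\sqrt{p(\varepsilon_k)p(\varepsilon_l)}.$$

The variance of $\sum_{k\le n}1_{E_k}$ is therefore at most a constant times its mean. Chebyshev's inequality settles the divergent case. □

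THEOREM 3.1. *Suppose that Condition D holds. Then* (1.2) *holds for every positive nonincreasing* $h$ *on* $[1,\infty)$.

PROOF. Apply Lemma 3.2 with $\varepsilon_k=h(e^{2k})$ and with $\varepsilon_k=h(e^{2k+2})$. Since $p$ is monotone, this proves (1.2) with $p$ in place of $\Gamma$, whether or not Condition D holds. If $h\to0$, use Lemma 3.1(iii). Otherwise both integrals diverge. □

**3.2. Natural rates of escape.** Cordero-Erausquin, Fradelizi and Maurey (2004) proved that $u\mapsto P\{g\in e^uK\}$ is log-concave for every symmetric convex $K\subset R^d$. Passing to the limit in $Q$, we see that $\Psi(u)=\psi(e^{-u})$ is convex. Let $\lambda\ge0$ be its right derivative. In infinite dimension, (3.1) gives $\lambda(u)\to\infty$. Define

$$\mu(du)=d\lambda(u)+\frac{du}{(1+u)^2},\qquad L(u)=\int_{(0,u]}e^{\Psi(v)-2v}\mu(dv),$$

$$h(t)=\exp\{-L^{-1}(\log t)\},\tag{3.3}$$

where $L^{-1}$ is the generalized inverse.

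THEOREM 3.2. *Let* $G$ *be infinite-dimensional. The function* (3.3) *is continuous, nonincreasing and slowly varying, tends to* 0, *and satisfies*

$$\liminf_{t\to\infty}\frac{\|W_t\|}{\sqrt t\,h(t)}=1\quad w.p.1.\tag{3.4}$$

*If, further,* $\Psi(u)/(u\log u)\to\infty$, *then* (3.4) *also holds for the solution* $h(t)\to0$ *of*

$$\varphi(h)/h^2=1/\log t.\tag{3.5}$$

PROOF. The function $L$ is strictly increasing, and $e^{\Psi(v)-2v}/(1+v)^2\to\infty$. Hence $L^{-1}$ is continuous and unbounded, and its Lipschitz constant on $[x,\infty)$ tends to 0 as $x\to\infty$. This gives the stated properties of $h$.

For $a\ge0$, a change of variable yields

$$\int_1^\infty\frac{\varphi(e^{-a}h(t))}{h(t)^2}\frac{dt}t=\int e^{\Psi(u)-\Psi(u+a)}\mu(du).$$

For $a=0$ this is infinite. For $a>0$, convexity bounds it by $\int e^{-a\lambda}d\mu\le1/a+1$. By Lemma 3.1(i) and (ii), $\int p(ch(t))\,dt/t$ diverges for $c=1$ and converges for every $c<1$. The test in terms of $p$, established in the preceding proof, gives (3.4).

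For (3.5), the same calculation applies with $\mu(du)=(\lambda(u)-2)\,du$ for large $u$. The added hypothesis gives $\lambda(u)/\log u\to\infty$, so that $\int^\infty\lambda e^{-a\lambda}du<\infty$ for all $a>0$. □

**3.3. Illustration: failure of the test without Condition D.** We first construct one finite-dimensional block. Let $(x,y)$ be standard normal in $R^3\times R^N$. For large $N$, define $L$ by $NP\{|y_1|>L\}=1$, and put

$$b=L^{-1/2},\qquad K=\{b|x|+\max|y_i|\le L\}.$$

Then $K$ contains $\{|x|\le ab,\ \max|y_i|\le L-a/L\}$ for every $a\ge0$. Uniformly for $0\le a\le\log L$, the normal tail satisfies

$$NP\{|y_1|>L-a/L\}\asymp e^a,\qquad NE(|y_1|-L+a/L)_+^2\asymp e^a/L^2.$$

Taking $a=1$ gives $V(0)\ge cb^3$. Next take $a=\frac12\log L$. With probability at least $\frac12$, $y$ is within distance $u_0=CL^{-3/4}$ of the cube $\{\max|y_i|\le L-a/L\}$. Thus $V(u)\ge c(ab+u)^3$ for $2u_0\le u\le1$, and

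$$I\le Cu_0^2/b^3+C/(ab)\le C/(b\log L).$$

Finally take $a=\sqrt{\log L}$. A point of $K$ has either $|x|\le ab$ or $\max|y_i|\le L-a/L$. Apply Lemma 2.1 to these two sets, using only $u\le1/L$ for the second. This gives

$$p\le Cab+CL^2\exp(-ce^a)\le Cb\sqrt{\log L}.$$

Hence $pI\to0$ as $N\to\infty$. Also, the norm $\|(x,y)\|_K$ with unit ball $K$ tends to 1 in probability.

Now let $G=(g_j)$ consist of independent blocks, in the $c_0$-sum with norm $\sup_j2^{-j}\|g_j\|_{K_j}$. Take the blocks so large that $P\{\|g_j\|_{K_j}>2\}\le4^{-j}$. Then $p(2^{-j})\le p_{K_j}$, while $V(2^{-j},u)\ge c_jV_{K_j}(u)$ with $c_j>0$ determined by the earlier blocks. Choosing the block sizes successively, we can arrange that

$$p(2^{-j})\le2^{-j}\Gamma(2^{-j}).$$

Let $h=2^{-j}$ on $\lceil1/\Gamma(2^{-j})\rceil$ successive intervals $[e^{2k},e^{2k+2})$, for $j=1,2,\ldots$ in turn. The integral in (1.2) diverges. Since $\Gamma\le2$, Lemma 3.2 shows that the probability is nevertheless 0.

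## 4. Application to the sample distribution function.

**4.0. Preliminary remarks.** The Gaussian results pass to statistics $Z_n\ge0$ which satisfy the following condition.

CONDITION S. The sequence $\{Z_n\}$ and a Brownian motion $W$ can be defined on one probability space so that $nZ_n-\|W_n\|=O(n^{1/2-\delta})$ w.p.1, for some $0<\delta<\frac12$. □

For $Z_n=D_n$, this holds with $W$ the Kiefer process of $F$. The approximation is due to Komlós, Major and Tusnády (1975) on the line, and is given by Csörgő and Horváth (1988) for arbitrary $F$ on $R^k$. Here $\dim G$ is one less than the number of support points of $F$, and $\varphi$ is the limit distribution function of $\sqrt nD_n$.

**4.1. Transfer of the Gaussian results.**

THEOREM 4.1. *Suppose that Condition S holds.*

(i) *If* $\dim G\ge3$ *and Condition D holds, then, for every positive nonincreasing* $h$, $P\{\sqrt nZ_n\le h(n)\text{ i.o.}\}$ *is* 0 *or* 1 *according as* $\sum\Gamma(h(n))/n$ *converges or diverges.*

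(ii) *If* $\dim G=\infty$, *then* $\liminf\sqrt nZ_n/h(n)=1$ *w.p.1, for* $h$ *as in Theorem* 3.2. *In particular,* $a_n=h(n)/\sqrt n$ *solves* (1.1) *for every* $F$ *on* $R^k$ *with infinite support.*

PROOF. Gaussian tail bounds give $\sup_{n\le t\le n+1}\|W_t-W_n\|=O(\log n)$ w.p.1. Hence

$$\sqrt nZ_n-\|U_t\|=O(n^{-\delta}),\qquad n\le e^{2t}\le n+1.\tag{4.1}$$

Part (ii) follows by slow variation.

For (i), suppose first that $(\log t)^{-2}\le h(t)\to0$ for large $t$. Put $\eta_k=e^{-\delta k}$. For $t\in[k,k+1]$, the error in (4.1) is $o(\eta_kh(e^{2k+2}))$. By Lemmas 3.1(iii) and 3.2, it suffices to show that $\sum\Gamma(x_k)$ and $\sum\Gamma((1+\eta_k)x_k)$ converge together whenever $ck^{-2}\le x_k\to0$.

The function $\log V(x,u)$ is concave in $x$ and lies between $-\psi(x)$ and 0. Therefore

$$\Gamma((1+\eta)x)\le\Gamma(x)\exp\{2\eta\psi(x/2)\}.$$

If $\psi(x_k/2)\le1/\eta_k$, the two terms differ by a factor at most $e^2$. For the other $k$, Condition D and Lemma 3.1(i) bound both terms by

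$$Cx_k^{-2}\varphi(4x_k)\le Ck^4\exp(-A^{-3}e^{\delta k}),$$

which is summable.

It remains to remove the restrictions on $h$. Lemma 3.1(i) and (3.1) give $\Gamma(\varepsilon)\le C\varepsilon$, so the function $(\log t)^{-2}$ falls in the convergent case just proved. Replacing $h$ by its maximum with this function thus affects neither side of the test. If $h$ does not tend to 0, compare it with a smaller function which does and whose series still diverges. □

**4.2. The test on the line.** Let $\mathcal T$ be the closure of the range of $F$. Then $G$ may be taken to be the Brownian bridge $B$ restricted to $\mathcal T$. Let $\mathcal T_\varepsilon$ be a maximal subset of $\mathcal T\cap[\varepsilon^2,1-\varepsilon^2]$ whose points are at least $\varepsilon^2$ apart. Define

$$m(J)=\sum_{t\in\mathcal T_\varepsilon}\operatorname{dist}(t,J\cup\{0,1\})^{1/2},\qquad\kappa(\varepsilon)=\inf_{x,y\in\mathcal T}\frac{m(\emptyset)\,m(\{x\})}{\log\big(2+m(\{x\})/m(\{x,y\})\big)}.$$

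THEOREM 4.2. *Let* $F$ *be a distribution on the line with at least four support points. Then Condition D holds, and* $\Gamma(\varepsilon)\asymp\varepsilon^{-2}\kappa(\varepsilon)\varphi(\varepsilon)$ *as* $\varepsilon\to0$. *Consequently, for positive nonincreasing* $h\to0$, $P\{\sqrt nD_n\le h(n)\text{ i.o.}\}$ *is* 0 *or* 1 *according as the series*

$$\sum_n\frac{\kappa(h(n))\,\varphi(h(n))}{n\,h(n)^2},\tag{4.2}$$

*taken over large* $n$, *converges or diverges.*

We first locate the weights of Section 2.1. Let $Q\subset\mathcal T$ be finite and contain 0 and 1. Write $\omega(\Delta)$ for the total weight of the points of $Q$ in an interval $\Delta$.

LEMMA 4.1. *With absolute constants:*

(i) $\omega(\Delta)\le C/\varepsilon$ *if* $\Delta$ *has length at most* $2\varepsilon^2$;

(ii) $\omega(\Delta)\ge c/\varepsilon$ *if* $\Delta=(t-\varepsilon^2,t+\varepsilon^2)$ *with* $t\in Q\cap[\varepsilon^2,1-\varepsilon^2]$.

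PROOF. Let $E=\{|B|\le\varepsilon\text{ on }Q\}$, and take $t\in Q\cap\Delta$. Comparison with Brownian motion, by Anderson's inequality, gives

$$P\{\sup_\Delta|B-B(t)|\le\varepsilon/4\}\ge c.\tag{4.3}$$

(i) The conditional law of $B(t)$ given $E$ is symmetric, log-concave and carried by $[-\varepsilon,\varepsilon]$. Thus $P\{E,\ |B(t)|\le\varepsilon/4\}\ge\varphi_Q/4$. By the theorem of Royen (2014), two symmetric convex sets are nonnegatively correlated under a centered Gaussian measure. Together with (4.3), this gives

$$P\{E,\ |B|\le\varepsilon/2\text{ on }Q\cap\Delta\}\ge c\varphi_Q.$$

By (2.1), the left side is at most $\varphi_Qe^{-\varepsilon\omega(\Delta)/2}$.

(ii) Let $t$ be the center of $\Delta$. Condition on values of $B$ on $Q\setminus\Delta$ lying in $[-\varepsilon,\varepsilon]$. Then $B(t)$ is normal, with mean in $[-\varepsilon,\varepsilon]$ and variance at least $\varepsilon^2/2$. Its probability of lying in $(\varepsilon,3\varepsilon/2]$ is therefore at least $c$ times that of lying in $[-\varepsilon,\varepsilon]$.

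Given also a value $B(t)\in(\varepsilon,3\varepsilon/2]$, the conditional mean of $B$ on $\Delta$ has modulus at most $3\varepsilon/2$. Conditioning decreases covariance, so (4.3) shows that $|B|\le2\varepsilon$ on $\Delta$ with conditional probability at least $c$. Widening the band to $2\varepsilon$ on $\Delta$ thus multiplies $P(E)$ by at least $1+c$. By (2.1), $e^{\varepsilon\omega(\Delta)}\ge1+c$. □

PROOF OF THEOREM 4.2. For small $\varepsilon$, let $M\ge1$ be the cardinality of $\mathcal T_{2\varepsilon}$, and take $Q\supset\mathcal T_\varepsilon\cup\mathcal T_{2\varepsilon}$. The set $\mathcal T$ is covered by $M+2$ intervals of length $8\varepsilon^2$. Lemma 4.1 gives $s_Q(\varepsilon/2)\le CM$ and $s_Q(2\varepsilon)\ge cM$. By (2.1) and (3.2),

$$\psi_Q(\varepsilon/2)-\psi_Q(\varepsilon)\le s_Q(\varepsilon/2)\le Cs_Q(2\varepsilon)\le C\psi_Q(\varepsilon).$$

Letting $Q$ increase to a dense set proves Condition D.

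Next let $J\subset Q$ have at most two points. The conditional variance of $B(t)$ given $B$ on $J$ lies between $d(t)/2$ and $d(t)$, where $d(t)=\operatorname{dist}(t,J\cup\{0,1\})$. The intervals $(t-\varepsilon^2,t+\varepsilon^2)$, $t\in\mathcal T_\varepsilon$, and two end intervals of length $\varepsilon^2$ cover $\mathcal T$ with bounded overlap. On those with $d(t)\ge2\varepsilon^2$, the function $d$ varies by a factor at most 3. The others are bounded in number and contribute $O(\varepsilon)$ to both $\varepsilon r(J)$ and $m(J)$.

Since $\mathcal T$ has three points in $(0,1)$, we have $m(J)\ge c>0$ uniformly in $J$. Lemma 4.1 therefore gives $\varepsilon r(J)\asymp m(J)$. In particular, $r_3\ge1$ for small $\varepsilon$. Splitting the integral in (2.2) at $1/r_2$ and $1/r_3$ shows that it has order

$$\frac{\log(2+r_2/r_3)}{r_1r_2}.$$

Apply Lemma 3.1(iii), let $Q$ increase to a dense set, and use Theorem 4.1. □

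**4.3. Discussion of specific examples.** (i) If $F$ is not purely atomic, $\mathcal T$ has positive Lebesgue measure. Then $m(J)\asymp\varepsilon^{-2}$, and (4.2) is equivalent to $\sum\varphi(h(n))/(nh(n)^6)$. For continuous $F$, the case of Lifshits and Shi, Kolmogorov's formula turns this into

$$\sum n^{-1}h(n)^{-7}\exp\{-\pi^2/(8h(n)^2)\}.$$

(ii) Suppose that $\mathcal T$ consists of 0, 1 and two geometric sequences, together with their distinct limits in $(0,1)$. Then $\kappa(\varepsilon)\asymp\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$. Thus the logarithm in $\kappa$ is needed.

(iii) Let $F$ have masses $p_j=(1-\theta)\theta^{j-1}$, $j\ge1$. Put $\ell=\log(1/\theta)$, $v=\log(\sqrt{\pi(1-\theta)/2}/\varepsilon)$ and $N=\lfloor2v/\ell\rfloor$, so that $\theta^N\asymp\varepsilon^2$. On $[-\varepsilon,\varepsilon]^N$, the density of $(B(1-\theta^j))_{j\le N}$ is within constant factors of

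$$(2\pi)^{-N/2}(\theta^Np_1\cdots p_N)^{-1/2}.$$

Given such values, the remaining coordinates stay in the band with probability at least $c$. Hence $\psi(\varepsilon)=v^2/\ell-v/2+O(1)$. Solving (3.5), we obtain

$$\liminf_{n\to\infty}\sqrt n\,D_n\exp\sqrt{\ell\log\log n}=\theta^{5/4}\sqrt{\pi(1-\theta)/2}\quad\text{w.p.1.}$$

(iv) If $F$ has exactly $d+1\ge4$ support points, the series is equivalent to $\sum h(n)^{d-2}/n$. Its convergence is unaffected by constant multiples of $h$. Hence (1.1) has no solution with $\sqrt n\,a_n$ nonincreasing.

(v) A remainder bound $O(h(n)/\sqrt n)$ yields a strong stochastic differential whenever $h(n)/(\sqrt nD_n)\to0$ w.p.1. Under the hypotheses of Theorem 4.2, this convergence holds exactly when (4.2) converges for every constant multiple of $h$. In particular, $\log\log n/(nD_n)\to0$, as also follows from Kesten (1978). This is conjecture (2.59) of Boos and Serfling, with the factor $n$ required by their (2.58). With two or three support points it fails, since $n(F_n-F)$ is then a recurrent random walk.

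**4.4. Other norms.** Let $F$ be a distribution on any measurable space. Let $\mathcal H$ be a countable subset of $L^2(F)$, and put

$$\|\nu\|=\sup_{f\in\mathcal H}\Big|\int f\,d\nu\Big|,\qquad S_n=n(F_n-F).$$

The growth hypothesis below is condition (2.26) of Boos and Serfling, taken in the mean.

THEOREM 4.3. *Suppose that* $\mathcal H$ *spans an infinite-dimensional subspace of* $L^2(F)$ *and that* $E\|S_n\|\le M\sqrt n$ *for all* $n$. *Then there is a positive, nonincreasing, slowly varying* $h$ *such that*

$$\liminf_{n\to\infty}\sqrt n\,\|F_n-F\|/h(n)=1\quad w.p.1.$$

Put $P_n(r)=P\{\|S_n\|\le r\}$ and $q_n(x)=P_n(x\sqrt n)/(nx^2)$. The concentration inequality of Esseen (1968), applied to a nondegenerate $d$-dimensional projection, gives for every $d$

$$P_n(r)\le C_d(r/\sqrt n)^d,\qquad r\ge1.\tag{4.4}$$

LEMMA 4.2. *Let* $h$ *be positive, nonincreasing and slowly varying, and put* $b_n=\sqrt n\,h(n)$. *Then* $\Lambda=\liminf\|S_n\|/b_n$ *satisfies* $\Lambda\ge1$ *if* $\sum q_n(h(n))<\infty$, *and* $\Lambda\le1$ *otherwise.*

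PROOF. By the Hewitt–Savage law, $\Lambda$ is constant w.p.1. For $j\le k=\lfloor(\eta r/2M)^2\rfloor$, we have $P_j(\eta r)\ge\frac12$. Stopping at the first entrance into the ball therefore gives

$$P\{\|S_n\|\le r\text{ for some }n\in[N,N']\}\le\frac{C}{\eta^2r^2}\sum_{n=N}^{N'+k}P_n((1+\eta)r).\tag{4.5}$$

Suppose that the series converges, and let $c<1$. Choose $\eta$ with $c(1+\eta)^{3/2}<1$. Apply (4.5) to successive blocks $[N,(1+\eta)N]$, with $r=c\sqrt{1+\eta}\,b_N$. Here $k=O(N)$, and for large $N$ we have $(1+\eta)r\le b_n\le Cr$ throughout the sum. The Borel–Cantelli lemma gives $\Lambda\ge c$.

Conversely, suppose that $\Lambda>1+\eta$. Choose $L\ge1$ so that, for large $n$, $b_{n+j}+b_n\le(1+\eta)b_j$ when $j\ge Ln$. For $j\le Ln$ we have $b_{n+j}+b_n\le3\sqrt L\,b_n$. By (4.5) and (4.4) with $d=3$,

$$P\{\|S_j\|\le3\sqrt L\,b_n\text{ for some }j\ge Jb_n^2\}\le C\sqrt{L/J}.$$

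Fix $J$ making this at most $\frac14$. By independence of increments, for large $n$ the event

$$E_n=\{\|S_n\|\le b_n,\ \text{and }\|S_{n+j}\|>b_{n+j}\text{ for all }j\ge Jb_n^2\}$$

has probability at least $P_n(b_n)/2$. If $E_n$ is the first of these events to occur, none occurs beyond $n+Jb_n^2$. Thus $\sum1_{E_n}/b_n^2$ is bounded by a constant. Taking expectations shows that the series converges. □

The next lemma takes the place of Gaussian log-concavity.

LEMMA 4.3. *For every* $d$ *there is a* $C$ *such that, for each* $\lambda\ge C$ *and some* $C_\lambda$,

$$P_n(r)\le C\lambda^{-d}P_n(\lambda r)+C_\lambda r^{-1/2},\qquad1\le r\le\sqrt n/\lambda.$$

PROOF. Choose $f_1,\ldots,f_d\in\mathcal H$ linearly independent modulo constants. Choose bounded $g_1,\ldots,g_d$ with $\int g_j\,dF=0$ and $\int f_ig_j\,dF=\delta_{ij}$. For a nonzero integer vector $z$, put $g_z=5r\sum z_jg_j$ and $k=\sup|g_z|\asymp r|z|$.

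The signed measures $g_zF$ are at mutual distance at least $5r$, and $\|g_zF\|\le Mk$. Restrict to $|z|\le c\lambda$, with $c$ small. Then $k\le\sqrt n$, and the balls of radius $2r$ about the $g_zF$ are disjoint and lie in the ball of radius $\lambda r$ about 0.

Independently replace each $X_i$, with probability $k/n$, by an observation from $F_+=(1+g_z/k)F$. The new observations $X_i'$ have law $(1+g_z/n)F$. Put $S_n'=\sum(\delta_{X_i'}-F)$.

A centered sum of $j$ observations from $F_+$ has expected norm at most $8M\sqrt{2j}$. Indeed, $F$ is the equal mixture of $F_+$ and $(1-g_z/k)F$. Among $2j$ observations from this mixture, at least $j$ come from $F_+$ with probability at least $\frac12$. Symmetrization and Jensen's inequality give the bound.

The number of replacements has mean $k$ and variance at most $k$. Conditioning on it, we get $E\|S_n'-S_n-g_zF\|\le C\sqrt k$. Hence, outside an event of probability $C_\lambda r^{-1/2}$, this norm is at most $r$ and there are at most $2k$ replacements.

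For at least one of $z$ and $-z$, the event $\{\|S_n\|\le r,\ \sum g_z(X_i)\le0\}$ has probability at least $P_n(r)/2$. On this event, outside the exceptional one, $\|S_n'-g_zF\|\le2r$ and the likelihood ratio satisfies

$$\prod_i(1+g_z(X_i')/n)\le e^{4k^2/n}\le e^4.$$

Consequently

$$P\{\|S_n-g_zF\|\le2r\}\ge e^{-4}\big[P_n(r)/2-C_\lambda r^{-1/2}\big].$$

Sum over the at least $c\lambda^d$ vectors for which this holds. □

PROOF OF THEOREM 4.3. By Fatou's lemma, $\liminf\|S_n\|/\sqrt n$ is finite. If it is positive, take $h$ constant. Otherwise Lemma 4.2 gives $\sum_nq_n(x)=\infty$ for every $x>0$. On the other hand, for $h_0(n)=1/\log(n+2)$, (4.4) gives $\sum q_n(h_0(n))<\infty$. We shall raise $h_0$ on a sequence of finite windows.

Fix $j\ge2$ and put $\rho=1-1/j$. Choose $d$ with $\rho^{d-2}\le4^{-j}$. Then choose $m$ so large that $\lambda=\rho^{-m}$ is allowed in Lemma 4.3 and $C\lambda^{2-d}\le2^{-jm-1}$. For $N\le N'$, put

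$$v_i(n)=\rho^ih_0(N)\min\{1,(N'/n)^{1/j}\},\qquad\Theta_i=\sum_{n\ge N}q_n(\max\{h_0(n),v_i(n)\}).$$

Each $\Theta_i$ is finite. Applying Lemma 4.3 to the terms with $v_{i+m}>h_0$ gives

$$\Theta_{i+m}\le2^{-jm-1}\Theta_i+e_N,\qquad e_N=\sum_{n\ge N}\big[q_n(h_0(n))+C_\lambda(\sqrt n\,h_0(n))^{-5/2}\big].\tag{4.6}$$

Take $N$ so large that $e_N<2^{-j(m+1)-1}$, and then $N'$ so large that $\Theta_0>1$. By (4.6), there is a last $i_0$ with $\Theta_{i_0}>1$.

Some $i\in[i_0,i_0+m]$ satisfies $\Theta_{i+1}\le2^{-j}\min(1,\Theta_i)$. For otherwise $\Theta_{i_0+1}>2^{-j}$ and $\Theta_{i_0+1+m}>2^{-jm}\Theta_{i_0+1}$, contrary to (4.6). Take the first such $i$, and put $v=v_i$ and $\tau=\min(1,\Theta_i)$. Then $\tau\ge2^{-jm}$. The function $v$ exceeds $h_0$ only within a finite window beginning at $N$, and

$$\sum_{v(n)>h_0(n)}q_n(v(n))\ge\tau/2,\qquad\sum_{n\ge N}q_n(\max\{h_0(n),\rho v(n)\})\le2^{-j}\tau.\tag{4.7}$$

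Repeat the construction on later, disjoint windows until the values of $\tau$ for this $j$ sum to a number in $[1,2]$. Then pass to $j+1$. Let $h$ be the maximum of $h_0$ and all the functions $v$. It is nonincreasing. It is slowly varying because $v(2n)\ge2^{-1/j}v(n)$.

By (4.7), $\sum q_n(h(n))=\infty$. If $c<1$, then on each window with $\rho\ge c$,

$$q_n(ch(n))\le c^{-2}q_n(\max\{h_0(n),\rho v(n)\}).$$

Outside the windows, $q_n(ch(n))\le c^{-2}q_n(h_0(n))$. Thus $\sum q_n(ch(n))<\infty$, and Lemma 4.2 completes the proof. □

**4.5. Comparisons with other results.** Erickson (1980) initiated the infinite-dimensional theory, and parts (i) and (ii) of Lemma 3.1 amount to a form of his test. Cox (1982) established natural rates of escape in Hilbert space, and in $\ell^p$ for independent coordinates. Theorem 3.2 covers all separable Banach spaces, and Theorem 4.3 gives a counterpart for sums. The entrance and last exit arguments in Lemma 4.2 are standard; compare Kesten (1970).

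The exact test closest to Theorem 3.1 is that of Lifshits and Shi (2003), for the uniform empirical process and the Brownian sheet. Their two-point estimate concerns planar Brownian motion confined to a parallelogram. Khoshnevisan, Levin and Méndez-Hernández (2008) used it to find the capacity of sup-norm balls in classical Wiener space. Here its place is taken by (2.4), which uses only convexity. Lemma 2.2 then identifies the correct order for a general norm under Condition D. When that condition fails, Lemma 3.2 still gives a test in terms of $p$, but we have no corresponding formula for $p$.

Upper bounds for capacity through parallel sets go back to Pólya and Szegő (1951); for the volume form, see Grigor'yan (1999). The contribution of Theorems 2.1 and 2.2 is the reverse inequality, with a constant independent of dimension. Exponential bounds for $|K\cap(K+z)|$ occur in Schmuckenschläger (1992). The choice of indices in Lemma 2.3 adapts the sampling scheme of Deshpande and Varadarajan (2007).
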